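# REGULARITY OF STEEPEST DESCENT TRAJECTORIES FOR TIME-DEPENDENT CONVEX OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $-\dot x\in\partial u_t(x)$ for proper lower semicontinuous convex functions whose epigraphs are Lipschitz in $t$, starting from a point where $u_0$ has a subgradient. In $\mathbb R^d$ the trajectory is Lipschitz. Its speed is bounded in terms of $d$, the Lipschitz constant of the data and the initial slope alone. The best constant grows exponentially with $d$, and the conclusion fails in every infinite-dimensional Hilbert space. We also prove dimension-free $L^r$ estimates for $1<r<\infty$. They extend Brezis' maximal $L^2$-regularity for $\dot y+\partial\varphi(y)\ni f$ to all these exponents, for initial points in the domain of $\partial\varphi$.

**2020 Mathematics Subject Classification:** Primary 34G25; Secondary 49J53, 90C29.

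**Key words and phrases:** Support function, Lipschitz set-valued mapping, subgradient flow, maximal regularity, multiobjective optimization.

## 1. INTRODUCTION

A Lipschitz mapping with closed convex values can be studied through its support function, which inherits the Lipschitz property. Dien [7] used this device for inclusion constraints. Gadhi [8] combined it with scalarization to obtain multipliers at weak Pareto minimal points in finite-dimensional objective spaces, and named differential inclusions among his motivations. Suppose now that the parameter of the mapping is time, and that a decision is continually corrected by steepest descent of a scalarized objective. We ask whether the decision inherits the Lipschitz property, and whether it has multipliers at every instant.

Both questions lead to the problem

$$(P):\qquad -\dot x(t)\in\partial u_t(x(t))\ \text{ for a.e. } t\in[0,T],\qquad x(0)=x_0,$$

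where the $u_t$ are proper lower semicontinuous convex functions on a real Hilbert space $H$, and $\partial u_0(x_0)\ne\emptyset$.

For indicator functions of a Lipschitz moving set, Moreau [13] proved that the solution is Lipschitz. For general functions, the theories of Peralba [14] and Kenmochi [10] give $\dot x\in L^2$. Kunze and Monteiro Marques [11] obtain Lipschitz solutions, even for maximal monotone operators, but they assume that the element of least norm grows at most linearly on the whole domain. This excludes barrier functions, and it presupposes the bound on subgradients that we want to derive.

A special case of $(P)$ is the forced equation $\dot y+\partial\varphi(y)\ni f$. Brezis [3] proved that $f\in L^2$ implies $\dot y\in L^2$ when $\varphi(y(0))$ is finite. In the linear case the same holds in $L^r$, $1<r<\infty$, by de Simon's theorem [6], while it fails at $r=\infty$ for unbounded operators by Baillon's theorem [2]. We know of no earlier estimate, uniform over all convex $\varphi$, for an exponent $r\in(1,\infty]$ other than $2$.

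We prove three results.

- If the epigraphs are Lipschitz in $t$ and $H=\mathbb R^d$, then the solution is Lipschitz and has a subgradient of controlled norm at every instant. The bounds do not depend on $T$ or on any growth or smoothness of $u_t$ (Theorem 1).
- The best constant in this estimate is exponential in $d$, and in infinite dimensions the solution need not be Lipschitz (Theorem 2).
- In every Hilbert space, $L^r$ estimates hold for $1<r<\infty$ under corresponding integrability assumptions on the motion of the data (Theorem 3). They contain a nonlinear form of de Simon's theorem (Corollary 1).

Our method is to restrict the support function of the epigraph to balls of varying radius. This controls each excursion of the slope above a given level. We then show that the mean velocities over nested excursions at distant levels make nearly right or obtuse angles, and $\mathbb R^d$ has room for only $O(d)$ such vectors. For autonomous flows, angle arguments go back to the length bounds of Manselli and Pucci [12]; see also [4], and [15] for another effect of the dimension. Our count of directions uses the positivity argument familiar from spherical codes [5]. The passage from level sets to $L^r$ norms for $r>2$ follows the pattern of Garsia's martingale inequality [9].

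Section 2 contains the hypothesis and the basic inequalities. The three theorems are proved in Section 3. Section 4 applies the first of them to multiobjective problems.

## 2. PRELIMINARIES

We write $|\cdot|$ for the norm of $H$ and $\|\cdot\|_r$ for the norm of $L^r(0,T)$. For a set-valued mapping $F$, put $C_F(y^*,t)=\sup_{y\in F(t)}\langle y^*,y\rangle$. When $F(t)=\operatorname{epi}u_t$, the number $C_F((q,-1),t)$ is the Fenchel conjugate $u_t^*(q)$.

Our standing hypothesis is that, for some nonnegative $a,b\in L^1(0,T)$,

$$u_t^*(q)\le u_s^*(q)+\Big|\int_s^t(a|q|+b)\Big|\qquad\text{for all } s,t\in[0,T],\ q\in H. \tag{L}$$

In particular, $D=\operatorname{dom}u_t^*$ does not depend on $t$.

**Example 2.1.** Condition (L) holds in each of the following cases.

(i) The epigraph of $u_t$ is $\alpha$-Lipschitz in $t$ for the Hausdorff distance. Take $a=b=\alpha$.

(ii) $u_t\le u_s+b|t-s|$ for all $s,t$ and a constant $b$. Take $a=0$.

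(iii) $u_t(x)=\varphi(x+\int_0^tf)$. Take $a=|f|$ and $b=0$. The substitution $y=x+\int_0^tf$ turns $(P)$ into $\dot y+\partial\varphi(y)\ni f$.

A *trajectory* is an absolutely continuous solution of $(P)$. By monotonicity of the subdifferential there is at most one. We shall use two known results.

**Proposition 2.1** ([14]; see also [10]). *If (L) holds with constants $a,b$ and $x_0\in\operatorname{dom}u_0$, then $(P)$ has a trajectory.*

**Proposition 2.2** ([1]). *The interval $[-1,1]$ with the metric $|s-s'|^{1/2}$ has a bi-Lipschitz embedding into a finite-dimensional Euclidean space.*

Given a trajectory $x$, put

$$p=-\dot x,\qquad v=|p|,\qquad m_\lambda=\min(v,\lambda),\qquad \sigma(t)=\operatorname{dist}\big(0,\partial u_t(x(t))\big).$$

The *slope* $\sigma(t)\in[0,\infty]$ is defined at every $t$, and $\sigma\le v$ almost everywhere. We always assume $\sigma_0:=\sigma(0)<\infty$.

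The function

$$\ell_t(q)=\langle q,x(t)\rangle-u_t^*(q)$$

is concave and weakly upper semicontinuous. Its maximizers are exactly the elements of $\partial u_t(x(t))$. By (L), for $q\in D$ and $s\le t$,

$$\Big|\ell_t(q)-\ell_s(q)+\int_s^t\langle q,p\rangle\Big|\le\int_s^t(a|q|+b). \tag{1}$$

For $\lambda\ge\sigma_0$ the closed ball of radius $\lambda$ meets $D$, so

$$E_\lambda(t)=\max_{|q|\le\lambda}\ell_t(q)$$

is finite and attained. It is the value at $x(t)$ of the usual $\lambda$-Lipschitz envelope of $u_t$.

**Proposition 2.3.** *Let $\lambda\ge\sigma_0$. Then $E_\lambda$ is absolutely continuous, the set $\{t:\sigma(t)\le\lambda\}$ is closed, and almost everywhere*

$$-m_\lambda v-am_\lambda-b\ \le\ E_\lambda'\ \le\ -m_\lambda^2+am_\lambda+b. \tag{2}$$

*Proof.* Absolute continuity follows from (1). We have $\sigma(t)\le\lambda$ if and only if $E_\mu(t)=E_\lambda(t)$ for all $\mu>\lambda$. This gives closedness.

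Let $t\in(0,T)$ be a Lebesgue point of $p,a,b$ at which $E_\lambda$ is differentiable and $p(t)$ maximizes $\ell_t$. If $q$ attains $E_\lambda(t)$, then

$$E_\lambda(s)-E_\lambda(t)\ge\ell_s(q)-\ell_t(q)\qquad\text{for all } s.$$

Letting $s\to t$ from both sides and using (1), we get

$$|E_\lambda'(t)+\langle q,p(t)\rangle|\le a(t)|q|+b(t).$$

It remains to find such a $q$ with $|q|=m_\lambda(t)$ and $\langle q,p(t)\rangle\ge|q|^2$.

If $v(t)\le\lambda$, take $q=p(t)$. Otherwise, join any maximizer on the ball to $p(t)$ by a segment, and let $q$ be the last point of the segment in the ball. By concavity $q$ is again a maximizer on the ball. It satisfies $|q|=\lambda$ and $\langle q,p(t)-q\rangle\ge0$. ∎

**Proposition 2.4.** *Let $s\le t$ and $q\in\partial u_s(x(s))$. For $\mu\ge\max(|q|,\sigma_0)$,*

$$\int_s^t m_\mu^2\le\int_s^t\big[\langle q,p\rangle+a(m_\mu+|q|)+2b\big]. \tag{3}$$

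*If $a\in L^2$, then $v\in L^2$ and*

$$\int_s^t v^2\le\int_s^t\big[\langle q,p\rangle+a(v+|q|)+2b\big]. \tag{4}$$

*Moreover, for every $q'\in\partial u_t(x(t))$,*

$$\Big\langle q'-q,\int_s^tp\Big\rangle\le\int_s^t\big[a(|q|+|q'|)+2b\big]. \tag{5}$$

*Proof.* We have $E_\mu(s)=\ell_s(q)$ and $E_\mu(t)\ge\ell_t(q)$. Thus (1) and (2) give (3).

If $a\in L^2$, apply (3) on $[0,T]$ and use $2am_\mu\le a^2+m_\mu^2$. This bounds $\|m_\mu\|_2$ independently of $\mu$. Hence $v\in L^2$, and (4) follows as $\mu\to\infty$.

Finally, $\ell_t(q')-\ell_s(q')\ge\ell_t(q)-\ell_s(q)$ by maximality. Applying (1) to both sides gives (5). ∎

## 3. REGULARITY OF TRAJECTORIES

We begin with Lipschitz data in finite dimensions.

**Theorem 1.** *Let $H=\mathbb R^d$, let (L) hold with constants $a,b$, and let $\sigma_0<\infty$. Then the trajectory satisfies*

$$\sup_{0\le t\le T}\sigma(t)\le 2^{25d}\big(\sigma_0+a+\sqrt b\big),\qquad \|\dot x\|_\infty\le 2^{25d}\big(\sigma_0+a+\sqrt b\big).$$

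*Proof.* Fix $\rho>\sigma_0+a+\sqrt b$. Put $N=8d$ and $\lambda_j=8^j\rho$ for $1\le j\le N$. Suppose that $\sigma(\tau)>\lambda_N$ for some $\tau$.

By Proposition 2.3 there is a last time $t_j\in[0,\tau]$ with $\sigma(t_j)\le\lambda_j$, and $t_1\le\dots\le t_N<\tau$. Choose $q_j\in\partial u_{t_j}(x(t_j))$ with $|q_j|\le\lambda_j$, and set

$$h_j=\tau-t_j,\qquad z_j=\frac1{h_j}\int_{t_j}^\tau p,\qquad V_j=\Big(\frac1{h_j}\int_{t_j}^\tau v^2\Big)^{1/2}.$$

• *The lengths of the $z_j$.* Since $v>\lambda_j$ almost everywhere on $(t_j,\tau)$, we have $V_j\ge\lambda_j\ge\sqrt b$. Inequality (4) gives

$$V_j^2\le\lambda_j|z_j|+a(V_j+\lambda_j)+2b\le\lambda_j|z_j|+2\rho V_j.$$

Using $|z_j|\le V_j$ we get $V_j\le\lambda_j+2\rho$. Using $\lambda_j\le V_j$ instead, we get $V_j\le|z_j|+2\rho$. Therefore

$$\tfrac34\lambda_j\le|z_j|\le V_j\le\tfrac54\lambda_j. \tag{6}$$

• *The angles between the $z_j$.* Let $i<j$. For almost every $t\in(t_j,\tau)$, apply (5) with $s=t_i$, $q=q_i$ and $q'=p(t)$. The vector $\int_{t_i}^tp=h_iz_i-\int_t^\tau p$ has norm at most $h_iV_i$. Hence

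$$h_i\langle p(t),z_i\rangle\le\Big\langle p(t),\int_t^\tau p\Big\rangle+h_i\lambda_iV_i+h_i\big[a(\lambda_i+v(t))+2b\big].$$

Take the mean over $t\in(t_j,\tau)$. The first term on the right is the derivative of $-\frac12|\int_t^\tau p|^2$, so its mean is

$$\tfrac12h_j|z_j|^2\le\tfrac12h_jV_j^2\le\tfrac12h_iV_i^2.$$

Dividing by $h_i$, we obtain

$$\langle z_i,z_j\rangle\le\tfrac32V_i^2+2\rho V_j.$$

Let $G$ be the Gram matrix of the unit vectors $z_j/|z_j|$. By (6),

$$G_{ij}\le\tfrac{25}6\,8^{i-j}+\tfrac{40}9\,8^{-i}\le5\,(8^{i-j}+8^{-i})\qquad(i<j). \tag{7}$$

• *The count.* The matrix $G$ is positive semidefinite, with trace $N$ and rank at most $d$. Thus $\sum_{i,j}G_{ij}\ge0$ and $\sum_{i,j}G_{ij}^2\ge N^2/d$. For $g\in[-1,1]$ one has $g^2+g\le2g^+$. By (7), $\sum_{i<j}G_{ij}^+\le10/7$ for each fixed $j$. Consequently

$$8N=\frac{N^2}d\le2\sum_{i,j}G_{ij}^+\le2\Big(N+\frac{20}7N\Big)=\frac{54}7N,$$

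which is false. Hence $\sigma\le\lambda_N=2^{24d}\rho$ on $[0,T]$.

Now let $V$ be the quadratic mean of $v$ on an arbitrary interval. Inequality (4) applies there with $|q|\le\lambda_N$. As in the first step, $V\ge\lambda_N$ implies $V\le\lambda_N+2\rho$. Thus $v\le\lambda_N+2\rho\le2^{25d}\rho$ almost everywhere. Let $\rho$ decrease to $\sigma_0+a+\sqrt b$. ∎

To show that exponential growth really occurs, we need a long chain of nearby vectors, each of which maximizes its own linear functional over the chain.

**Proposition 3.1.** *There are an absolute constant $c_1>0$ and an absolute integer $K\ge1$ with the following property. For all large $d$, with $n=\lfloor e^{c_1d}\rfloor$, there are $q_1,\dots,q_n\in\mathbb R^d$ such that*

$$|q_k|^2=k,\qquad |q_{k+1}-q_k|\le K,\qquad \langle q_k,q_l\rangle\le k^2/l\quad(k\le l). \tag{8}$$

*Every infinite-dimensional Hilbert space contains an infinite sequence satisfying (8).*

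*Proof.* Compose the embedding of Proposition 2.2 with an inverse stereographic projection. This gives a $\frac12$-Hölder map $\gamma$ from $[-1,1]$ into the unit sphere of some $\mathbb R^\nu$, and a number $\delta>0$, such that

$$\langle\gamma(s),\gamma(s')\rangle\le1-\delta|s-s'|\le e^{-\delta|s-s'|}.$$

Put $\psi(s)=\cos(\pi s/2)\gamma(s)$ on $[-1,1]$ and $\psi=0$ elsewhere. For an integer $M\ge1$ and $0\le s\le M$, define

$$\Psi(s)=(\psi(s-j))_{j=0}^M\in\mathbb R^{\nu(M+1)}.$$

This is a unit vector with at most two nonzero blocks. Hence $|\Psi(s)-\Psi(s')|^2\le C|s-s'|$, with $C$ independent of $M$. The Cauchy–Schwarz inequality for the nonnegative cosine factors gives

$$\langle\Psi(s),\Psi(s')\rangle\le e^{-\delta|s-s'|}.$$

For $\log k\le2\delta M/3$ set $q_k=\sqrt k\,\Psi\big(\frac3{2\delta}\log k\big)$. Then

$$\langle q_k,q_l\rangle\le\sqrt{kl}\,(k/l)^{3/2}=k^2/l\quad(k\le l),\qquad |q_{k+1}-q_k|\le1+\Big(\frac{3C}{2\delta}\Big)^{1/2}.$$

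Take $M=\lfloor d/\nu\rfloor-1$ in $\mathbb R^d$, and $M=\infty$ in a copy of $\ell^2$. ∎

**Theorem 2.** *There are absolute constants $c,C>0$ for which the following problems $(P)$ exist. Each satisfies (L) with constants $a,b$, and has $\sigma_0+a+\sqrt b\le C$.*

*(a) For every large $d$, a problem in $\mathbb R^d$ with $T\le1$ and $\|\dot x\|_\infty\ge e^{cd}$.*

*(b) In every infinite-dimensional Hilbert space, a problem with $T=1$ and $|\dot x(t)|^2\ge\log\frac1{1-t}$ almost everywhere.*

*In both statements the problem can be chosen of either type (ii) or type (iii) of Example 2.1.*

*Proof.* Take the vectors of Proposition 3.1, with $n=\infty$ in case (b). Put

$$k_0=2K^2,\qquad \xi(t)=k_0+\log\frac1{1-t},\qquad T=1-e^{k_0-n},$$

so that $T=1$ when $n=\infty$. For each type we construct a trajectory with $|p(t)|^2\ge\log\frac1{1-t}$ on $[0,T)$. This proves (b). It also proves (a), since then $\|p\|_\infty^2\ge n-k_0$.

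• *Type (iii).* Let $\varphi(y)=\sup_{l\ge k_0}\langle q_l,y\rangle$, and let $Q$ be the piecewise affine curve with $Q(k)=q_k$. Suppose $k_0\le k\le s\le k+1\le n$. Since $Q(s)$ is a convex combination of $q_k$ and $q_{k+1}$,

$$\varphi(Q(s))\ge|Q(s)|^2\ge k-K^2.$$

By (8), $\langle q_l,Q(s)\rangle$ is at most $l$ for $l\le k$, and at most $(k+1)^2/l$ for $l\ge k+1$. Thus the supremum defining $\varphi(Q(s))$ is attained, and its least maximizing index $l(s)$ satisfies

$$k-K^2\le l(s)\le\frac{(k+1)^2}{k-K^2}\le k+7K^2.$$

In particular, $|q_{l(s)}-Q(s)|\le8K^3$. Put

$$y(t)=(1-t)Q(\xi(t)),\qquad p(t)=q_{l(\xi(t))}\in\partial\varphi(y(t)).$$

The derivative $\dot y=Q'(\xi)-Q(\xi)$ is integrable on $[0,T]$, and $f:=\dot y+p$ satisfies $|f|\le9K^3$. Hence $x=y-\int_0^tf$ is a trajectory of type (iii), with $-\dot x=p$ and $\sigma_0\le3K$. Finally,

$$|p(t)|^2\ge\xi(t)-1-K^2\ge\log\frac1{1-t}.$$

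• *Type (ii).* Put $p(t)=q_{\lfloor\xi(t)\rfloor}$, which has the required lower bound. Let $x(t)=-\int_0^tp$, $b=5K^2$ and

$$u_t(z)=\sup_{0\le s<T}\Big[\langle p(s),z-x(s)\rangle-\int_0^s|p|^2-b|t-s|\Big].$$

These functions are convex and lower semicontinuous, and $u_t\le u_s+b|t-s|$. We claim that, for $t<T$ and $z=x(t)$, the supremum is attained at $s=t$. This amounts to

$$\int_s^t\langle p(\tau),p(\tau)-p(s)\rangle\,d\tau\le b|t-s|. \tag{9}$$

If $s>t$, the oriented integral is nonpositive, because $\langle q_k,q_l\rangle\le|q_k|^2$ for $k\le l$. If $s<t$, the same inequality bounds the integrand by

$$|p(\tau)-p(s)|^2\le K^2\Big(1+\log\frac{1-s}{1-\tau}\Big)^2.$$

The right side increases with $\tau$, and its mean over $[s,1]$ is $5K^2$. This proves (9).

It follows that all the $u_t$ are proper and that $p(t)\in\partial u_t(x(t))$ for $t<T$. Also $\sigma_0\le\sqrt{k_0}$. ∎

*Remark 3.1.* For a convex quadratic form $\varphi$ on $\mathbb R^d$ and $y(0)=0$, diagonalization gives $\|\nabla\varphi(y)\|_\infty\le\sqrt d\,\|f\|_\infty$. The exponential growth in (a) is therefore a nonlinear effect. For type (iii), the mere failure of boundedness in infinite dimensions is already known from the linear theory [2].

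For finite exponents the dimension plays no role.

**Theorem 3.** *Let $H$ be any real Hilbert space and $1<r<\infty$. Suppose that (L) holds with $a\in L^r$ and $b\in L^{\max(1,r/2)}$, and that $\sigma_0<\infty$. Then $(P)$ has a unique trajectory. If $r\ge2$, then*

$$\|\dot x\|_r\le(r-1)\|2a+\sigma_0\|_r+\big(2(r-1)\|b\|_{r/2}\big)^{1/2}. \tag{10}$$

*If $1<r<2$, then, with $C_r$ depending only on $r$,*

$$\|\dot x\|_r\le C_r\big(\|a\|_r+T^{1/r}\sigma_0+T^{1/r-1/2}\|b\|_1^{1/2}\big). \tag{11}$$

*Proof.* We first prove the estimates for a given trajectory.

• *The case $r\ge2$.* Here $v\in L^2$ by Proposition 2.4. Let $\mu>\lambda\ge\sigma_0$. The function $E_\mu-E_\lambda$ is nonnegative. It vanishes at $0$ and almost everywhere on $\{v\le\lambda\}$, so its derivative vanishes almost everywhere on that set. On $\{v>\lambda\}$, (2) gives

$$(E_\mu-E_\lambda)'\le-m_\mu^2+\lambda v+2av+2b.$$

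Integrating and letting $\mu\to\infty$, we find

$$\int_{\{v>\lambda\}}v(v-\lambda)\le\int_{\{v>\lambda\}}(2av+2b).$$

For $0\le\lambda<\sigma_0$, use $v(v-\lambda)\le v(v-\sigma_0)^++\sigma_0v$. With $A=2a+\sigma_0$ we conclude that

$$\int_{\{v>\lambda\}}v(v-\lambda)\le\int_{\{v>\lambda\}}(Av+2b)\qquad\text{for all }\lambda\ge0. \tag{12}$$

If $r>2$, multiply (12) by $(r-2)\lambda^{r-3}$ and integrate over $0<\lambda<\mu$. Since $m_\mu\le v$, this gives

$$\frac1{r-1}\int_0^Tv^2m_\mu^{r-2}\le\int_0^T(Av+2b)\,m_\mu^{r-2}.$$

For $r=2$ the same inequality is (12) with $\lambda=0$.

Write $X^r=\int_0^Tv^2m_\mu^{r-2}$. This number is finite, and $\|m_\mu\|_r\le X$. By Hölder's inequality the right side above is at most $\|A\|_rX^{r-1}+2\|b\|_{r/2}X^{r-2}$. Hence

$$X^2\le(r-1)\big(\|A\|_rX+2\|b\|_{r/2}\big).$$

Solving for $X$ and letting $\mu\to\infty$ proves (10).

• *The case $1<r<2$.* Fix $\Lambda>\sigma_0+(\|b\|_1/T)^{1/2}$. Apply (3) on $[0,T]$ with $|q|=\sigma_0$, and use $2am_\lambda\le m_\lambda^2+2a\min(a,\lambda)$. For $\lambda\ge\Lambda$ we get

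$$\int_0^Tm_\lambda^2\le2\int_0^Ta\min(a,\lambda)+2\Lambda\|v+a\|_1+4T\Lambda^2.$$

For $\lambda<\Lambda$ the left side is at most $T\lambda^2$. Multiply these bounds by $(2-r)\lambda^{r-3}$ and integrate over $(0,\infty)$. The result is

$$\frac2r\|v\|_r^r\le\frac2{r-1}\|a\|_r^r+2\Lambda^{r-1}\|v+a\|_1+5T\Lambda^r.$$

In particular $v\in L^r$. By Young's inequality the middle term is at most $\frac12\|v\|_r^r+\frac12\|a\|_r^r+C_r'T\Lambda^r$. This proves (11).

• *Existence.* We may assume $r<2$. Let $\theta_n(t)=\int_0^t\max(1,(a+b)/n)$, and let $\phi_n$ be its inverse, restricted to $[0,T]$. Then $\phi_n(0)=0$ and $\phi_n(t)\to t$ uniformly. The family $u_{\phi_n(t)}$ satisfies (L) with

$$a_n=(a/\theta_n')\circ\phi_n\le n,\qquad b_n=(b/\theta_n')\circ\phi_n\le n.$$

Moreover $\|a_n\|_r\le\|a\|_r$ and $\|b_n\|_1\le\|b\|_1$. Proposition 2.1 provides trajectories $x_n$ starting at $x_0$, and $p_n=-\dot x_n$ is bounded in $L^r$ by (11).

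By (L) there are numbers $\eta_n\to0$ such that, for almost every $t$ and all $q\in D$,

$$\langle q-p_n,x_n\rangle\le u_t^*(q)-u_t^*(p_n)+\eta_n(2+|q|+|p_n|). \tag{13}$$

Take $q=p_k(t)$ and add the inequality with $n$ and $k$ exchanged. This gives

$$\frac12\frac d{dt}|x_n-x_k|^2\le(\eta_n+\eta_k)(2+|p_n|+|p_k|).$$

Thus $x_n$ converges uniformly to some $x\in W^{1,r}$, and $p_n\to p=-\dot x$ weakly in $L^r$.

Define $\ell_t$ using this $x$, and put $\varepsilon_n=\eta_n+\|x_n-x\|_\infty$. By (13),

$$\ell_t(q)\le\ell_t(p_n(t))+\varepsilon_n(2+|q|+|p_n(t)|).$$

By Mazur's lemma, convex combinations of the tails of $(p_n)$ converge to $p$ in $L^r$. The same combinations of $\varepsilon_n|p_n|$ tend to zero in $L^1$. Along a subsequence both convergences hold almost everywhere. Concavity and upper semicontinuity now show that $p(t)$ maximizes $\ell_t$ for almost every $t$. So $x$ is a trajectory. ∎

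Applying Theorems 1 and 3 to Example 2.1(iii) gives the following maximal regularity result.

**Corollary 1.** *Let $\varphi$ be a proper lower semicontinuous convex function on $H$, let $\partial\varphi(y_0)\ne\emptyset$, and let $f\in L^r(0,T;H)$. Assume either that $1<r<\infty$, or that $r=\infty$ and $\dim H=d<\infty$. Then the problem*

$$\dot y+\partial\varphi(y)\ni f,\qquad y(0)=y_0,$$

*has a unique solution in $W^{1,r}(0,T;H)$, and*

$$\|\dot y\|_r\le C\big(\|f\|_r+T^{1/r}\operatorname{dist}(0,\partial\varphi(y_0))\big).$$

*In the first case $C$ depends only on $r$. In the second, one can take $C=1+2^{25d}$.*

*Remark 3.2.* No such estimate holds for general maximal monotone operators. If $J$ is the rotation of $\mathbb R^2$ through a right angle and $|z|=1$, then $y(t)=te^{-\omega tJ}z$ solves $\dot y+\omega Jy=f$ with $|f|=1$ and $y(0)=0$. Yet $|\dot y(t)|\ge\omega t$, and $\omega>0$ is arbitrary.

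## 4. APPLICATION

The energy inequality controls the slope in mean square. Theorem 1 controls it at every instant, and this yields multipliers at every instant.

Let $Y^+\subset\mathbb R^d$ be a pointed closed convex cone with negative polar $(Y^+)^\circ$. Let $F:[0,T]\rightrightarrows\mathbb R^d$ be $\alpha$-Lipschitz, with nonempty closed convex values. Fix a unit vector $w$ and $\varepsilon\in(0,1]$ such that the closed ball of radius $\varepsilon$ about $w$ lies in $\operatorname{Int}(Y^+)^\circ$. We denote the normal cone by $N_{F(t)}$.

**Corollary 2.** *Let $y_0\in F(0)$ satisfy $C_F(w,0)=\langle w,y_0\rangle$, and let $\kappa>2^{50d+2}\alpha/\varepsilon^2$. Let $y$ be the trajectory of*

$$\dot y\in\kappa w-N_{F(t)}(y),\qquad y(0)=y_0.$$

*Then, for every $t$, the point $y(t)$ is Pareto minimal in $F(t)$, and there is $y^*$ with*

$$|y^*-w|\le\varepsilon,\qquad C_F(y^*,t)=\langle y^*,y(t)\rangle.$$

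*Proof.* Let $u_t$ equal $-\kappa\langle w,\cdot\rangle$ on $F(t)$ and $+\infty$ elsewhere. Then $u_t^*(q)=C_F(q+\kappa w,t)$. So (L) holds with $a=\alpha$ and $b=\kappa\alpha$, and $\sigma_0=0$.

For every $t$, Theorem 1 gives $q\in\partial u_t(y(t))$ with

$$|q|\le2^{25d}(\alpha+\sqrt{\kappa\alpha})\le\kappa\varepsilon.$$

Thus $y(t)\in F(t)$, and $y^*=w+q/\kappa$ is normal to $F(t)$ at $y(t)$. Since $y^*$ is strictly negative on $Y^+\setminus\{0\}$, no other point of $F(t)$ lies in $y(t)-Y^+$. ∎

Finally, consider the programming problems

$$(P_t^*):\quad\begin{cases}\min\ (f_1(t,x),\dots,f_k(t,x)),\\ g_j(t,x)\le0,\quad j=1,\dots,m.\end{cases}$$

All the functions are finite and convex in $x\in\mathbb R^d$, and $\beta$-Lipschitz in $t$ for each $x$. Subdifferentials are taken in $x$. Fix weights $w_i\ge0$ with sum $1$, and put $f=\sum_iw_if_i$ and $g=\max_jg_j$.

Assume that $f$ is $L$-Lipschitz in $x$, and that $\operatorname{dist}(0,\partial g(t,x))\ge\gamma>0$ whenever $g(t,x)>0$. Choose $c>L/\gamma$ and set $\Phi_t=f(t,\cdot)+c\,g(t,\cdot)^+$.

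**Theorem 4.** *Under these assumptions, let $x_0$ minimize $\Phi_0$, let $0<\varepsilon<c\gamma-L$, and let $\kappa>2^{50d}(1+c)\beta/\varepsilon^2$. Then the trajectory of $-\dot x\in\kappa\,\partial\Phi_t(x)$, $x(0)=x_0$, is feasible for $(P_t^*)$ at every $t$. At every $t$ there are multipliers $\mu_j\ge0$ with $\sum_j\mu_j\le c$ such that*

$$\begin{cases}\operatorname{dist}\Big(0,\ \sum_iw_i\,\partial f_i(t,x(t))+\sum_j\mu_j\,\partial g_j(t,x(t))\Big)\le\varepsilon,\\ \mu_j\,g_j(t,x(t))=0,\quad j=1,\dots,m.\end{cases}$$

*Proof.* Apply Theorem 1 to $u_t=\kappa\Phi_t$, with $a=\sigma_0=0$ and $b=\kappa(1+c)\beta$. It gives $\operatorname{dist}(0,\partial\Phi_t(x(t)))\le\varepsilon$ for all $t$.

At an infeasible point, every subgradient of $\Phi_t$ has norm at least $c\gamma-L>\varepsilon$. Hence $x(t)$ is feasible. The sum and maximum rules for finite convex functions supply the multipliers. ∎
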